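\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\title[Determinants of circulant sign matrices]{The nonzero determinants of random circulant sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $2^n$ circulant sign matrices of order $n$ are shown to have $2^{n-n^{o(1)}}$ different determinants, and $2^{n-O(\log^2 n)}$ when $n$ is prime. The proof rests on the fact that the determinant typically has few prime factors, of order $\log n$ when $n$ is prime. It is also shown that for fixed $0<a<1/2$ the determinant is nonzero and at most $n^{an}$ in modulus with exponentially small probability, which for prime $n$ is $2^{-n+o(n)}$.
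\end{abstract}

\maketitle

\section{Introduction}

Let $X_0,\dotsc,X_{n-1}$ be independent uniform random signs, and let $\CM_n$ be the circulant matrix which has them as its first row. With $f(t)=\sum_j X_jt^j$ and $\omega_n=e^{2\pi i/n}$,
\[
\det\CM_n=\prod_{k=0}^{n-1}f(\omega_n^k).
\]
Meckes \cite[Section 4]{Meckes} found that the popularity of the value $0$ is governed by the factorization of $n$. Its probability is of order $n^{-1/2}$ for even $n$, is $O(d(n)/n)$ for odd $n$, and equals $2^{1-n}$ for odd primes. Here $d(n)=n^{o(1)}$ is the number of divisors of $n$. Miller \cite{Miller} later determined the asymptotics of this probability.

This paper asks about the other values. How many are there, and how much does the single integer $\det\CM_n$ reveal about the $n$ signs? The answer is that, whatever the factorization of $n$, it typically reveals all but $n^{o(1)}$ bits.

Determinants of integer circulants with unrestricted entries are the subject of a problem of Taussky-Todd; see \cite{Newman,MP}. Brent and Yedidia \cite{BY} computed maximal determinants of binary circulants, and Beker \cite{Beker} studied the size of the determinant of sparse random circulants. For $0/1$ matrices with no circulant constraint, Shah \cite{Shah} constructed $c2^n/n$ consecutive determinants. We know of no earlier estimate for the number of determinants of circulant sign matrices, or for their number of prime factors.

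Section \ref{S:primes} bounds the number of prime factors of $\det\CM_n$. Section \ref{S:values} uses that bound to prove the main result, on the number of determinants. Section \ref{S:small} treats determinants which are nonzero but unusually small.

Throughout, $c,C>0$ are absolute constants and $\varphi$ is Euler's function. We write $\OO_m=\Z[\omega_m]$, let $\sigma$ run over its $\varphi(m)$ complex embeddings, and write $N$ for the absolute norm of an element or ideal. The letter $\fp$ denotes a nonzero prime ideal. For $m\mid n$, $m>1$, put
\[
\alpha_m=\sum_{j=0}^{n-1}\frac{1-X_j}{2}\,\omega_m^j=-\tfrac12 f(\omega_m)\in\OO_m.
\]
The numbers $f(1)$ and $\alpha_m$ determine the matrix, and
\begin{equation}\label{E:det}
\abs{\det\CM_n}=2^{n-1}\abs{f(1)}\prod_{m\mid n,\ m>1}N(\alpha_m).
\end{equation}

\section{Prime factors of the determinant}\label{S:primes}

Let $\nu(D)$ be the number of distinct primes dividing a nonzero integer $D$.

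\begin{thm}\label{T:primes}
For each $\varepsilon>0$ there is a $K$ such that, for all large $n$,
\[
\Prob\big[\det\CM_n\neq0\text{ and }\nu(\det\CM_n)\le K d(n)^3\log n\big]\ge1-\varepsilon.
\]
As $n\to\infty$ through the primes, $\nu(\det\CM_n)\ge(1-\varepsilon)\log n$ with probability tending to $1$.
\end{thm}

For prime $n$ the order $\log n$ is that of a typical integer of size $n^{n/2}$, whereas Hadamard's inequality alone gives only $O(n)$. To reach it we need to control prime ideals of norm up to $e^{cn}$. Konyagin's estimates for random polynomials modulo a prime \cite{Konyagin}, developed further in \cite{BV}, apply to moduli up to roughly $e^{\sqrt n}$. The following lemma goes further by estimating minors.

\begin{lemma}\label{L:gap}
Let $\fa$ be a nonzero ideal of $\OO_m$ coprime to $m$, with $\log N\fa\le\varphi(m)/10$. Let $\chi$ be a nontrivial additive character of $\OO_m/\fa$, and write $\chi(\omega_m^j)=e^{2\pi i\xi_j}$ with $-\frac12<\xi_j\le\frac12$. Then
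\[
\sum_{j=0}^{m-1}\xi_j^2\ge u(\fa):=\frac{\varphi(m)}{10\sqrt{m\log N\fa}}.
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi(m)$ and $H=\sum_j\xi_j^2$. Let $M$ be the $m\times m$ matrix $(\xi_{i+j})$, with indices taken modulo $m$.

We first show that $\rank M\ge\varphi$. Expand $\xi_j=\sum_{\eta^m=1}c_\eta\eta^j$; the rank of $M$ is the number of nonzero $c_\eta$. The $\xi_j$ are rational, so the $c_\eta$ with $\eta$ primitive are Galois conjugates. Suppose they vanish, and let $g(t)=\sum_l g_lt^l=(t^m-1)/\Phi_m(t)$, where $\Phi_m$ is the cyclotomic polynomial. Then $\sum_lg_l\xi_{i+l}=0$, and hence $\chi(\omega_m^ig(\omega_m))=1$, for every $i$. But $g(\omega_m)\Phi_m'(\omega_m)=m\omega_m^{-1}$, so $g(\omega_m)$ is invertible modulo $\fa$. This would make $\chi$ trivial.

Next, every nonsingular $k\times k$ submatrix $M'$ of $M$ satisfies
\begin{equation}\label{E:minor}
\abs{\det M'}\ge 1/N\fa.
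\end{equation}
Indeed, for $v\in\Z^m$ the class of $Mv$ modulo $\Z^m$ depends only on $\sum_jv_j\omega_m^j$ modulo $\fa$. Thus $\Z^k$ has index at most $N\fa$ in the lattice $\Z^k+M'\Z^k$. That lattice has covolume at least $1/N\fa$ and contains $M'\Z^k$.

If each row of such an $M'$ has squared length at most $1/2$, then \eqref{E:minor} and Hadamard's inequality give
\begin{equation}\label{E:k}
\log N\fa\ge \tfrac12 k\log 2.
\end{equation}
If $H\le1/2$ we could take $k=\varphi$, contrary to the hypothesis on $N\fa$. So $H>1/2$.

Form a set $T$ of columns by keeping each one independently with probability $\theta=\varphi/(16mH^2)<1$. The resulting matrix has expected rank at least $\theta\varphi$. Call row $i$ long if $s_i=\sum_{j\in T}M_{ij}^2>1/2$. Since $M_{ij}^2\le1/4$, a long row has
\[
\sum_{j,l\in T,\ j\ne l}M_{ij}^2M_{il}^2\ge s_i\big(s_i-\tfrac14\big)>\tfrac18.
\]
The left side has expectation at most $\theta^2H^2$, so each row is long with probability at most $8\theta^2H^2$. After the long rows are deleted, the expected rank is at least
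\[
\theta\varphi-8\theta^2H^2m=\frac{\varphi^2}{32mH^2}.
\]
Hence \eqref{E:k} holds for some $k$ at least this large, which gives $\log N\fa\ge\varphi^2/(100mH^2)$.
\end{proof}

We now compare $\alpha_m$ with a lazier random sum, as in \cite{Halasz,KKS}. Let $\beta=\sum_{j=0}^{m-1}Z_j\omega_m^j$, where the $Z_j$ are independent, equal to $0$ with probability $7/8$ and to $\pm1$ with probability $1/16$ each.

\begin{lemma}\label{L:equi}
If $m\mid n$ and $\fa\neq\OO_m$ is as in Lemma \ref{L:gap}, then
\[
\abs{\Prob[\alpha_m\in\fa]-\frac1{N\fa}}\le e^{-u(\fa)}\,\Prob[\beta\in\fa].
\]
\end{lemma}

\begin{proof}
For $\abs{\xi}\le1/2$ and $s=\sin^2\pi\xi\ge4\xi^2$,
\[
\abs{\cos\pi\xi}=(1-s)^{1/4}(1-s)^{1/4}\le e^{-\xi^2}(1-s/4).
\]
Therefore each nontrivial character of $\OO_m/\fa$ satisfies
\[
\abs{\E\chi(\alpha_m)}\le\prod_{j=0}^{m-1}\abs{\cos\pi\xi_j}
\le e^{-u(\fa)}\prod_{j=0}^{m-1}\big(1-\tfrac14\sin^2\pi\xi_j\big)=e^{-u(\fa)}\,\E\chi(\beta).
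\]
Sum over these characters and divide by $N\fa$.
\end{proof}

The errors in Lemma \ref{L:equi} can be summed over exponentially many primes, because a nonzero value of $\beta$ lies in few of them. A related averaging over moduli is used in \cite{EV}. The value zero is harmless, since the linear independence of $1,\omega_m,\dotsc,\omega_m^{\varphi(m)-1}$ gives
\begin{equation}\label{E:zero}
\Prob[\beta=0]\le(7/8)^{\varphi(m)}.
\end{equation}

\begin{prop}\label{P:W}
Let $W$ be the number of pairs $(m,\fp)$ with $m\mid n$, $m>1$ and $\alpha_m\in\fp\subset\OO_m$. Then for $n\ge2$,
\[
\E\big[W\,1_{\det\CM_n\ne0}\big]\le C d(n)^3\log n.
\]
\end{prop}

\begin{proof}
Fix $m$ and write $\varphi=\varphi(m)$. Let $w_m$ be the number of primes $\fp\nmid m$ containing $\alpha_m$, with $w_m=0$ if $\alpha_m=0$. We claim that
\begin{equation}\label{E:wm}
\E w_m\le C(m/\varphi)\log n\le Cd(n)\log n.
\end{equation}
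The second inequality holds because $m/\varphi\le2^{\nu(m)}\le d(n)$. Since $N(\alpha_m)\le n^\varphi$, at most $10\log n$ of the primes counted by $w_m$ have $\log N\fp>\varphi/10$. By Lemma \ref{L:equi}, the expected number of the others is at most
\begin{equation}\label{E:two}
\sum_\fp\frac1{N\fp}+\sum_\fp e^{-u(\fp)}\Prob[\beta\in\fp],
\end{equation}
where both sums are over $\fp\nmid m$ with $\log N\fp\le\varphi/10$.

Each norm $r=N\fp$ is a prime power congruent to $1$ modulo $m$, and it occurs at most $\varphi$ times. The norms $r\le m^2$ contribute at most $\varphi\sum_{k\le m}1/(km)\le1+\log m$ to the first sum. Proper prime powers $r>m^2$ contribute $O(\varphi/m)$. For $x\ge m^2$, the Brun--Titchmarsh inequality \cite{MV} bounds the number of primes $r\le x$ congruent to $1$ modulo $m$ by $Cx/(\varphi\log x)$. By partial summation, the primes $m^2<r\le e^m$ contribute $O(\log m)$.

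The second sum in \eqref{E:two} has at most $\varphi e^{\varphi/10}$ terms. By \eqref{E:zero} and $\log(8/7)>1/10$, the event $\beta=0$ contributes $O(1)$ to it. If $\beta\ne0$, the inequality $e^{-u}\le2/u^2$ gives
\[
\sum_{\fp\ni\beta}e^{-u(\fp)}\le\frac{200m}{\varphi^2}\sum_{\fp\ni\beta}\log N\fp
\le\frac{200m}{\varphi^2}\log N(\beta)\le\frac{200m}{\varphi}\log m.
\]
This proves \eqref{E:wm}.

It remains to count primes $\fp$ above a rational prime $q\mid m$. Write $m=q^am'$ with $q\nmid m'$. These primes correspond bijectively to the primes of $\OO_{m'}$ above $q$. If $m'=1$ there is just one. If $m'>1$, then modulo each of them $\omega_m\equiv\omega_{m'}^v$ for a fixed $v$ coprime to $m'$, so $\alpha_m$ is congruent to a fixed conjugate of $\alpha_{m'}$. When $\det\CM_n\ne0$, at most $w_{m'}$ of them therefore contain $\alpha_m$. Different $q$ give different $m'$. Thus $W\le d(n)(1+\sum_mw_m)$ when $\det\CM_n\ne0$, and \eqref{E:wm} completes the proof.
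\end{proof}

\begin{proof}[Proof of Theorem \ref{T:primes}]
By \cite{Meckes}, $\Prob[\det\CM_n=0]\to0$. Otherwise \eqref{E:det} gives $\nu(\det\CM_n)\le W+1+\log_2n$, and the upper bound follows from Markov's inequality.

Now let $n$ be prime and fix $0<\delta<\min(\varepsilon,1)$. Let $\mathcal P$ be the set of prime ideals of $\OO_n$ above primes $q\equiv1\pmod n$ with $n^\delta\le\log q\le n/\log^3n$. By the Siegel--Walfisz theorem \cite{MV}, the number of primes up to $x$ in this progression is $(1+o(1))x/((n-1)\log x)$, uniformly for $\log x\ge n^\delta$. Hence
\[
s:=\sum_{\fp\in\mathcal P}\frac1{N\fp}=(1-\delta+o(1))\log n.
\]
Let $\fa$ range over the elements of $\mathcal P$ and the products of two distinct elements. There are $e^{o(n)}$ such ideals, each has $u(\fa)\ge c\log^{3/2}n$, and a nonzero $\beta$ lies in $O(n^3)$ of them. Lemma \ref{L:equi} and \eqref{E:zero} give
\[
\sum_\fa\abs{\Prob[\alpha_n\in\fa]-1/N\fa}=o(1).
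\]
So the number of $\fp\in\mathcal P$ containing $\alpha_n$ has mean $s+o(1)$ and variance $O(s)$. The probability that two of them lie above the same $q$ is at most $\sum_qn^2/q^2+o(1)=o(1)$. Chebyshev's inequality gives the lower bound.
\end{proof}

\section{The number of determinants}\label{S:values}

Let $V(n)$ be the number of distinct determinants of $n\times n$ circulant sign matrices.

\begin{thm}\label{T:values}
For every $n\ge2$,
\[
V(n)\ge2^n\exp\big(-Cd(n)^{17}\log^2n\big).
\]
Moreover, for each $\varepsilon>0$ there is a $K$ such that for all large $n$, with probability at least $1-\varepsilon$, at most $\exp(Kd(n)^{17}\log^2n)$ circulant sign matrices have the same determinant as $\CM_n$.
\end{thm}

In particular $V(n)=2^{n-n^{o(1)}}$. Some loss is unavoidable, because $\abs{\det\CM_n}$ is unchanged by the $2n\varphi(n)$ substitutions $X_j\mapsto\pm X_{aj+b}$ with $\gcd(a,n)=1$. Each nontrivial substitution fixes at most $2^{3n/4}$ rows. Counting orbits, we obtain for prime $n$
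\[
\frac{2^n}{n^{C\log n}}\le V(n)\le(1+o(1))\frac{2^n}{n^2}.
\]
We do not know whether the upper bound is the truth. Theorem \ref{T:values} also concerns only typical values, and does not bound $\Prob[\det\CM_n=D]$ for every $D\neq0$.

Proposition \ref{P:W} will let us recover the ideals $(\alpha_m)$ from the determinant with few guesses. It is then necessary to count their short generators. We avoid the unit group by counting all short elements of the ideal, using the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}. This states that if every nonzero sublattice of a lattice $L\subset\R^k$ has covolume at least $1$ in its span, then
\begin{equation}\label{E:RS}
\sum_{y\in L}e^{-\pi t^2\abs{y}^2}\le\frac32,\qquad t=10(\log k+2).
\end{equation}
The root discriminant of $\OO_m$ is $\Delta_m=m\prod_{p\mid m}p^{-1/(p-1)}$; see \cite[Proposition 2.7]{Washington}.

\begin{lemma}\label{L:lattice}
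Let $m\ge2$, let $\fa$ be a nonzero ideal of $\OO_m$, and let $b_\sigma=b_{\overline\sigma}$ be real numbers. For $R>0$, the number of $\alpha\in\fa$ with $\sum_\sigma e^{2b_\sigma}\abs{\sigma\alpha}^2\le R$ is at most
\[
2\exp\Big(\frac{CR\log^2m}{\Lambda}\Big),\qquad\text{where }\Lambda=\Delta_m\big(e^{\sum_\sigma b_\sigma}N\fa\big)^{2/\varphi(m)}.
\]
\end{lemma}

\begin{proof}
The given quadratic form makes $\fa$ a lattice of covolume $\Lambda^{\varphi(m)/2}$, on which multiplication by $\omega_m$ is an isometry. We use the standard semistability argument \cite{Grayson}. Consider the nonzero sublattices $L$ which minimize $\covol(L)^{1/\rank L}$. The inequality
\[
\covol(L+L')\covol(L\cap L')\le\covol(L)\covol(L')
\]
shows that a sum of minimizers is a minimizer, so there is a largest one. It is invariant under $\omega_m$, hence is an ideal and has full rank. The minimum is therefore $\sqrt\Lambda$, and \eqref{E:RS} applies to $\Lambda^{-1/2}\fa$.
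\end{proof}

Lemma \ref{L:lattice} is effective only when the norm of the ideal is large. That is ensured by the next estimate, whose proof follows the method of Hal\'asz \cite{Halasz}.

\begin{lemma}\label{L:ball}
Let $m\mid n$ and $m\ge3$. Let $z$ be any conjugate of $f(\omega_m)$. Then
\[
\Prob\big[\abs{z}\le m^{-3}\big]\le\frac{C}{m^2}
\qquad\text{and}\qquad
\E\Big[\abs{z/\sqrt n}^{-1/7}1_{\abs{z}>m^{-3}}\Big]\le C.
\]
\end{lemma}

\begin{proof}
All the conjugates have the same distribution, so take $z=f(\omega_m)$. For the first bound we may assume that $m$ is large. Let $k=\lfloor m/4\rfloor$ and $r=m^{-3}$, and let $\xi$ be a centered Gaussian vector in $\R^2\cong\mathbb C$ with covariance $r^{-2}I$. Then
\[
\Prob[\abs{z}\le r]\le e^{1/2}\,\E e^{-\abs{z}^2/2r^2}\le e^{1/2}\,\E\prod_{j=0}^{k-1}\abs{\cos\langle\xi,\omega_m^j\rangle}.
\]
Put $S=\sum_{j<k}e^{2i\langle\xi,\omega_m^j\rangle}$. Since $\abs{\cos t}\le e^{(\cos2t-1)/4}$, the product is at most
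\[
e^{(\abs{S}-k)/4}\le e^{-k/8}+(2\abs{S}/k)^4.
\]
For distinct unordered pairs $0\le a,b<k$, the points
\[
\omega_m^a+\omega_m^b=2\cos\big(\pi(a-b)/m\big)e^{\pi i(a+b)/m}
\]
are at least $c/m^2$ apart, as one sees by comparing arguments or moduli. Therefore
\[
\E\abs{S}^4=\sum_{a,b,a',b'<k}\exp\Big(-2r^{-2}\big|\omega_m^a+\omega_m^b-\omega_m^{a'}-\omega_m^{b'}\big|^2\Big)\le2k^2+k^4e^{-cm^2},
\]
and the first bound follows.

The real part of $z/\sqrt n$ has variance $1/2$, so the Berry--Esseen theorem gives $\Prob[\abs{z}\le t\sqrt n]\le C(t+n^{-1/2})$ for $t>0$. The random variable in the second bound is at most $\sqrt n$. Its expectation is thus at most $1+C\int_1^{\sqrt n}(s^{-7}+n^{-1/2})\,ds\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:values}]
Write $\tau=d(n)$ and let $A\ge3$ be a large constant. Call a circulant sign matrix \emph{good} if
\begin{enumerate}
\item its determinant is nonzero and $W\le A\tau^3\log n$, and
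\item for every divisor $m>A\tau$ of $n$,
\[
\sum_\sigma\abs{\sigma\alpha_m}^2\le A\tau\varphi(m)n
\qquad\text{and}\qquad
N(\alpha_m)^{2/\varphi(m)}\ge\frac{n}{4(A\tau)^{14}}.
\]
\end{enumerate}
Condition (1) fails with probability at most $C/A+o(1)$, by Proposition \ref{P:W} and \cite{Meckes}.

Fix a divisor $m>A\tau$. Since $\E\abs{\sigma\alpha_m}^2=n/4$, the first inequality in (2) fails with probability at most $1/(A\tau)$. By Lemma \ref{L:ball}, outside an event of probability $C/m+C/(A\tau)$, no conjugate $z$ of $f(\omega_m)$ has $\abs{z}\le m^{-3}$, and the average of $\abs{z/\sqrt n}^{-1/7}$ over the conjugates is at most $A\tau$. The second inequality in (2) then follows from the arithmetic-geometric mean inequality. Summing over at most $\tau$ divisors,
\begin{equation}\label{E:good}
\Prob[\CM_n\text{ is good}]\ge1-C/A-o(1).
\end{equation}

Now fix an integer $D$ with $0<\abs{D}\le n^{n/2}$. We count the good matrices with determinant $D$ in three steps.

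First we choose $f(1)$ and the $\alpha_m$ with $m\le A\tau$. Each $\alpha_m$ is determined by the number of minus signs in each residue class modulo $m$. So there are at most $(n+1)^{1+A\tau^2}$ choices.

Second we choose the ideals $(\alpha_m)$, by listing the triples $(m,\fp,e)$ such that $e\ge1$ and $\fp^e$ exactly divides $\alpha_m$. By \eqref{E:det}, $\fp$ lies above one of the at most $n\log_2n$ primes dividing $D$, and $e\le n\log_2n$. Above each rational prime there are at most $\sum_{m\mid n}\varphi(m)=n$ pairs $(m,\fp)$. The list has at most $A\tau^3\log n$ entries, taken from at most $n^3\log_2^2n$ candidates. This gives at most $\exp(CA\tau^3\log^2n)$ choices.

Third, for each divisor $m>A\tau$ we choose $\alpha_m$ inside its ideal. Since $p^{1/(p-1)}\le2$, we have $\Delta_m\ge m/\tau$. Apply Lemma \ref{L:lattice} with $b_\sigma=0$ and $R=A\tau\varphi(m)n$. By (2),
\[
\frac R\Lambda\le A\tau\varphi(m)n\cdot\frac{\tau}{m}\cdot\frac{4(A\tau)^{14}}{n}\le4A^{15}\tau^{16}.
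\]
Taking all $m$ together, there are at most $\exp(CA^{15}\tau^{17}\log^2n)$ choices.

These data determine the matrix. Hence each determinant belongs to at most
\[
B=\exp(CA^{15}\tau^{17}\log^2n)
\]
good matrices. For a suitable absolute $A$ and all large $n$, \eqref{E:good} gives $V(n)\ge2^{n-1}/B$. Increasing $C$ covers the remaining $n$.

Finally, at most $2^n/(AB)$ integers are the determinant of more than $AB$ circulant sign matrices. Together these integers account for at most $2^n/A$ good matrices. So with probability at least $1-C/A-o(1)$, at most $AB$ matrices share the determinant of $\CM_n$.
\end{proof}

\section{Small determinants}\label{S:small}

Hadamard's inequality gives $\abs{\det\CM_n}\le n^{n/2}$. Although the determinant may vanish with probability as large as $c/\sqrt n$, the whole range of small nonzero values is exponentially unlikely.

\begin{thm}\label{T:small}
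Fix $0<a<1/2$. As $n\to\infty$,
\begin{equation}\label{E:small}
\Prob\big[0<\abs{\det\CM_n}\le n^{an}\big]\le2^{-(1-2a)n+o(n)}.
\end{equation}
As $n\to\infty$ through the primes, this probability equals $2^{-n+o(n)}$.
\end{thm}

Thus for prime $n$ the exponential rate of the singularity probability $2^{1-n}$ persists up to $n^{an}$ for every $a<1/2$.

For general $n$ the rate in \eqref{E:small} is attained in the limit as $a$ decreases to $1/(2\ell)$, for each integer $\ell\ge3$. To see this, let $\ell\mid n$, take any sign sequence of period $n/\ell$, and reverse its first sign. All but $n/\ell$ eigenvalues have modulus $2$. The rest have the form $\ell\gamma\pm2$ with $\gamma$ an algebraic integer, so they are nonzero, and their squared moduli sum to at most $n^2$. This gives $2^{n/\ell}$ matrices with $0<\abs{\det}\le2^n(\ell n)^{n/(2\ell)}$.

\begin{proof}
Fix $0<\delta<1/2-a$ and put $L=\exp((\log n)^{1/4})$. Treating the primes below and above $\log n$ separately shows that
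\[
S:=\sum_{p\mid n}\frac{\log p}{p-1}=O(\log\log n).
\]
For $m\mid n$ we have $\Delta_m\ge me^{-S}$ and $\varphi(m)\ge me^{-2S}$. Call $m$ \emph{large} if $m\ge n/L$. The average of $\log\gcd(k,n)$ over $1\le k\le n$ is at most $S$, and exactly $\varphi(m)$ values of $k$ have $\gcd(k,n)=n/m$. By Markov's inequality,
\begin{equation}\label{E:large}
\sum_{m\mid n,\ m\text{ not large}}\varphi(m)\le\frac{nS}{\log L}=o(n).
\end{equation}

For large $m$, write $\varphi=\varphi(m)$, and let $\mathcal E_m$ be the set of possible values $\alpha$ of $\alpha_m$ with $0<N(\alpha)\le n^{(1/2-\delta)\varphi}$. We claim that, uniformly in large $m$,
\begin{equation}\label{E:Em}
\abs{\mathcal E_m}\le e^{o(\varphi)}.
\end{equation}
For $\alpha\in\mathcal E_m$ put $a_\sigma=\max\{0,\log(\sqrt n/\abs{\sigma\alpha})\}$, so that $\sum_\sigma a_\sigma\ge\delta\varphi\log n$. Let $k=\lceil\varphi/(2\sqrt{\log n})\rceil$, and select the $k$ conjugate pairs of embeddings with the largest $a_\sigma$. Counting each pair once, their values sum to at least $\delta k\log n$. We can therefore choose integers $0\le b_\sigma=b_{\overline\sigma}\le a_\sigma$, supported on these pairs, with
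\[
\sum_\sigma b_\sigma=2B,\qquad B=\big\lceil\tfrac12\delta k\log n\big\rceil.
\]
The number of weight vectors of this form is at most
\[
\binom{\varphi/2}{k}\binom{B+k}{k}=e^{O(k\log\log n)}=e^{o(\varphi)}.
\]
Parseval's identity gives $\sum_\sigma\abs{\sigma\alpha}^2\le n^2$, and $e^{2b_\sigma}\abs{\sigma\alpha}^2\le n$ whenever $b_\sigma>0$. Hence $\sum_\sigma e^{2b_\sigma}\abs{\sigma\alpha}^2\le2n^2$. In Lemma \ref{L:lattice} with $\fa=\OO_m$,
\[
\Lambda=\Delta_me^{4B/\varphi}\ge\frac nL\,e^{-S+\delta\sqrt{\log n}}.
\]
So each weight vector accounts for at most
\[
2\exp\big(CnL\,e^{S-\delta\sqrt{\log n}}\log^2n\big)=e^{o(\varphi)}
\]
values of $\alpha$, where we used $\varphi\ge ne^{-2S}/L$. This proves \eqref{E:Em}.

Suppose that $0<\abs{\det\CM_n}\le n^{an}$. Let $\mathcal D$ be the set of large $m$ with $\alpha_m\in\mathcal E_m$, and let $r=\sum_{m\in\mathcal D}\varphi(m)$. Every factor in \eqref{E:det} is a positive integer, so
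\begin{equation}\label{E:outside}
\big(\tfrac12-\delta\big)\sum_{m\text{ large},\ m\notin\mathcal D}\varphi(m)\le an.
\end{equation}
Together with \eqref{E:large}, this gives $r\ge\big(1-\frac{2a}{1-2\delta}\big)n-o(n)$.

There are at most $2^{d(n)}$ sets $\mathcal D$. By \eqref{E:Em}, each admits $e^{o(n)}$ choices of $(\alpha_m)_{m\in\mathcal D}$. A choice confines the first row to an affine subspace of codimension $r$. A point of that subspace is determined by some $n-r$ of its coordinates, so the subspace has probability at most $2^{-r}$ (Odlyzko's observation \cite{Odlyzko}). Letting $\delta\to0$ proves \eqref{E:small}.

If $n$ is a large prime, \eqref{E:outside} forces $n\in\mathcal D$. Then $r=n-1$, and the upper bound becomes $2^{-n+o(n)}$. For the lower bound, a first row with exactly one minus sign gives $\abs{\det}=2^{n-1}(n-2)$.
\end{proof}

\end{document}
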